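# How Balanced Can a No-Regret Algorithm Be under Probabilistic Feedback?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is *balanced* if the expected number of times it pulls an arm does not depend on how often that arm returns feedback. Dai, Flanigan, Haghtalab, Jagadeesan and Podimata introduced this property for content recommendation. When all feedback rates are at least $f^\star$, they achieve it up to an error of $1/T$ over $T$ rounds. We determine how far this can be improved. Exact balance forces linear regret, and so does any error below $T(1-f^\star)^{\pi^2T/2}$ once $T$ is large. The constant $\pi^2/2$ is sharp as $f^\star\to0$. For every $c<\pi^2/2$ and all small $f^\star$, a black-box transformation has error $e^{-cf^\star T}$ and regret $O_c(\sqrt{KT/f^\star})$ with $K$ arms and adversarial losses. This regret rate is optimal among approximately balanced algorithms, even on instances with full feedback. If the entire law of the recommendations must be balanced to within $\delta\le 1/T$, precision becomes costly: the optimal regret is $\Theta(\min\{T,\sqrt{KT/f^\star}+K\ln(1/\delta)/f^\star\})$.

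## 1 Introduction

A recommender system learns from user reactions, and some content draws reactions more readily than other content of equal value. Dai et al. [2024] model this as a bandit problem in which arm $i$ reveals its loss with an unknown probability $f_i$. They show that the learning algorithm determines whether a higher $f_i$ raises or lowers the arm's expected pull count $\mathsf{APC}_i$. A platform may want neither effect.

**Example 1 (Clickbait, after Dai et al.).** A creator can change $f_i$ by changing a thumbnail, without changing the value of the content. If $\mathsf{APC}_i$ varies by at most $\delta$ as $f_i$ varies, no such change earns more than $\delta$ expected impressions.

Given a lower bound $f^\star$ on the rates, the transformation $\mathrm{BB}_{\rm Divide}$ of Dai et al. achieves $\delta=1/T$. It repeats each decision of an ordinary bandit algorithm about $3\ln T/f^\star$ times. Its balance is inexact, its regret bound has an extra logarithm, and it pays for $f^\star$ even when feedback is plentiful. *Which of these losses are forced by balance itself?*

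We show that the first and third are forced and the second is not. A natural guess for the smallest achievable error is $(1-f^\star)^T$, the probability that an arm stays silent for the whole horizon. This guess is wrong, because errors of opposite signs can cancel. For small $f^\star$, the limit is that probability raised to the power $\pi^2/2\approx4.93$.

### 1.1 Our contributions

Table 1 summarizes the results.

1. We prove a lower bound on the regret of every algorithm in terms of its imbalance (Theorem 3.2). It rules out exact balance, even over a narrow range of rates such as $[0.99,1]$.
2. We give a simple transformation, $\mathrm{BB}_{\rm Thin}$, whose overhead is close to $1/f^\star$ (Theorem 4.1). It is optimal when the law of the pulls must be balanced (Theorem 3.4).
3. We give a second transformation, $\mathrm{BB}_{\rm Cancel}$, which approaches the exponent $\pi^2/2$ while keeping the optimal regret rate (Theorem 4.2).

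| Algorithm | Imbalance | Regret | Source |
|---|---|---|---|
| $\mathrm{BB}_{\rm Divide}$ | $1/T$ | $O(\sqrt{KT\ln T/f^\star})$ | Dai et al. |
| $\mathrm{BB}_{\rm Cancel}$ | $e^{-(1-6\varepsilon)\pi^2f^\star T/2}$ | $O(\varepsilon^{-3/2}\sqrt{KT/f^\star})$ | Thm. 4.2 |
| Any | $T(1-f^\star)^{\pi^2T/2}$ | at least $T/32$ | Cor. 3.3 |
| Any | $T/(20K)$ | $\Omega(\sqrt{KT/f^\star})$ | Cor. 3.3 |
| $\mathrm{BB}_{\rm Thin}$ | $\delta\le1/T$, in law | $O(\sqrt{KT/f^\star}+K\ln(1/\delta)/f^\star)$ | Thm. 4.1 |
| Any | $\delta\le1/T$, in law | $\Omega(\sqrt{KT/f^\star}+K\ln(1/\delta)/f^\star)$ | Thm. 3.4 |

*Table 1: Transformations are applied to Tsallis-INF, $T$ is large, and regret bounds are capped at $T$. All rows assume $f^\star\le1/2$, and the second assumes $f^\star\le\varepsilon^2/20$.*

### 1.2 Related work

**Probabilistic feedback.** The model, the notion of balance and the black-box viewpoint are due to Dai et al. [2024]. We know of no earlier lower bound on $\mathsf{APC}$ imbalance and no improvement of their balanced transformation. Esposito et al. [2022], Guinet et al. [2022] and Mahrooghi et al. [2024] study regret with missing observations, without a balance constraint. Replicability [Esfandiari et al., 2023] and allocation variability [Chen and Lu, 2026] concern repeated runs on one instance, whereas balance compares different instances.

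**Coins of unknown bias.** Turning a coin of unknown bias into a coin of prescribed bias is the Bernoulli factory problem [Keane and O'Brien, 1994]. Our thinning rule must decide immediately and can keep only successes. Its independence property is the binary case of the independence of sequential ranks and conformal p-values [Rényi, 1962; Vovk et al., 2005].

**Analytic extrapolation.** Complex analysis is an established tool for extrapolation problems in statistics [Moitra and Saks, 2013; Polyanskiy et al., 2017] and in approximation theory [Batenkov et al., 2019]. We solve the extremal problem relevant here by the classical hodograph method, and obtain near-extremal functions by the $\bar\partial$ method [Hörmander, 1990]. Our correction step also uses sparse grids [Smolyak, 1963] and randomized telescoping sums [Rhee and Glynn, 2015].

## 2 Model & Preliminaries

There are $K\ge2$ arms and $T\ge2$ rounds. Losses $\ell_{i,t}\in[0,1]$ are either fixed in advance (*adversarial*) or i.i.d. over time (*stochastic*). In round $t$ the learner pulls arm $i_t$. It sees the loss with probability $f_{i_t}$, independently of everything else, and we call the indicator of this event the *feedback bit*.

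The learner knows $K$, $T$ and a floor $f^\star\in(0,1)$, but not $f=(f_1,\dots,f_K)$. An instance is *admissible* if $f\in[f^\star,1]^K$. Regret and arm pull counts are

$$R(T)=\max_j\mathbb E\sum_{t}(\ell_{i_t,t}-\ell_{j,t}),\qquad \mathsf{APC}_i=\mathbb E\sum_t\mathbb 1[i_t=i].$$

Throughout, $\mathrm{Alg}$ is an algorithm for deterministic feedback. Its regret after any number $n$ of rounds is at most $R_{\rm Alg}(n)$, where $R_{\rm Alg}$ is concave and nondecreasing. For adversarial losses, Tsallis-INF has $R_{\rm Alg}(n)=4\sqrt{Kn}+1$ [Zimmert and Seldin, 2021, Theorem 1].

### 2.1 Measuring balance

**Definition 1 (Balance).** An algorithm is *$\delta$-balanced* if, for every $i$ and any two admissible instances that differ only in $f_i$, the values of $\mathsf{APC}_i$ differ by at most $\delta$.

**Definition 2 (Balance in law).** An algorithm is *$\delta$-balanced in law* if, for any such pair, the laws of $(i_1,\dots,i_T)$ are within total variation distance $\delta$.

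An algorithm that is $\delta$-balanced in law is $\delta T$-balanced. We add the word *strongly* when a guarantee holds for all arms and for any two admissible instances with the same losses. Our lower bounds need only the weak definitions on stochastic instances. Our upper bounds achieve the strong ones on all instances.

### 2.2 Bernstein coefficients

A polynomial of degree at most $n$ has a unique expansion $Q(p)=\sum_kQ[k]\binom nkp^k(1-p)^{n-k}$. We use three standard facts, together with their coordinatewise versions in several variables.

- **(B1)** Let $V$ be a function of $n$ independent $\mathrm{Bern}(p)$ bits and of independent randomness whose law does not involve $p$. Then $Q(p)=\mathbb E_pV$ has coefficients $Q[k]=\mathbb E[V\mid k\text{ ones}]$.
- **(B2)** If all $Q[k]\ge0$, then $Q[k]\le(n+1)Q(k/n)$. This holds because $k$ is a mode of $\mathrm{Bin}(n,k/n)$.
- **(B3)** The monomial $p^r$ divides $Q$ if and only if $Q[k]=0$ for all $k<r$.

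## 3 Limits on Balance and Implications for Regret

An algorithm can be run at any feedback rates, including rates below the floor. By (B1), its pull counts are polynomials in $f_i$ with bounded Bernstein coefficients. Our main lemma says that if such a polynomial is very flat above $f^\star$, it stays flat for some distance below $f^\star$. Distance is measured on the scale

$$s_n(p)=\sqrt{n\ln\tfrac1{1-p}}.$$

**Lemma 3.1 (Balance extends below the floor).** *Let $Q$ have degree-$n$ Bernstein coefficients in $[-1,1]$. Suppose $|Q|\le e^{-L}$ on $[f^\star,1]$, where $L>0$. Then for all $p\in[0,f^\star]$,*

$$|Q(p)|\le\exp\Big(-2\big(s_n(p)-s_n(f^\star)+\tfrac1\pi\sqrt{2L}\big)_+^2\Big).$$

### 3.1 Balance in expectation

**Theorem 3.2.** *Let $0<\delta\le T/(20K)$ and*

$$g=\Big(s_T(f^\star)-\tfrac1\pi\sqrt{2\ln(T/\delta)}\Big)_+ .$$

*For every $\delta$-balanced algorithm and every $f\in[f^\star,1]^K$, there is an instance with Bernoulli losses and rates $f$ on which*

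$$R(T)\ge\frac T{32}\cdot\frac{\sqrt K}{\sqrt K+g}.$$

*Proof sketch.* By Lemma 3.1, an arm is treated almost as if it yielded only $(\sqrt K+g)^2$ observations per $T$ pulls. We apply the usual change-of-measure argument at that lower rate and transfer the conclusion back to $f$. Full proofs for this section are in Appendix A.

**Corollary 3.3.** *Let an algorithm be $\delta$-balanced with $0\le\delta\le T/(20K)$, and fix any admissible rates.*

*(a) If $\delta\le T(1-f^\star)^{\pi^2T/2}$, its worst-case regret is at least $T/32$. In particular, this holds under exact balance.*

*(b) If $f^\star\le1/2$, its worst-case regret is $\Omega(\min\{T,\sqrt{KT/f^\star}\})$.*

Part (a) is the case $g=0$, and part (b) uses $g\le\sqrt{2f^\star T}$. Dai et al. [2024, Section 4.1] obtain regret $\tilde O(\sqrt{T\sum_i1/f_i})$ without balance, and expect that $\mathrm{BB}_{\rm Divide}$ cannot match it. Part (b) shows that no balanced algorithm can.

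### 3.2 Balance in law

Under Definition 2, we can apply Lemma 3.1 to events that depend on only the first few feedback bits of an arm. Each arm then has its own cost.

**Theorem 3.4.** *Let $f^\star\le1/2$ and $0<\delta\le1/(20K)$. For every algorithm that is $\delta$-balanced in law and every $f\in[f^\star,1]^K$, there is a stochastic instance with rates $f$ on which*

$$R(T)=\Omega\Big(\min\Big\{T,\ \sqrt{KT/f^\star}+K\ln(1/\delta)/f^\star\Big\}\Big).$$

## 4 Algorithmic Transformations That Attain the Limits

**High-level approach.** Both transformations imitate an *ideal run*, in which every arm delivers observations to $\mathrm{Alg}$ at one known rate $q$. The first follows the ideal run exactly until a rare failure. The second also cancels the effect of failures on the expected pull counts. Full proofs are in Appendix B.

### 4.1 $\mathrm{BB}_{\rm Thin}$: Transformation for balance in law

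If $f_j$ were known, we would keep each observation of arm $j$ with probability $q/f_j$. We replace $f_j$ by the running empirical frequency, *including the current bit*. With this choice the kept observations arrive exactly as they would at rate $q$, until the frequency drops below $q$.

> **Algorithm 1:** $\mathrm{BB}_{\rm Thin}(\mathrm{Alg},q,w,D)$
>
> 1. Pull each arm $j$ for $w$ warm-up rounds. Set $m_j=w$, and let $S_j$ be the sum of its feedback bits.
> 2. For each of $\Phi=\lfloor(T-Kw-1)/D\rfloor$ consecutive blocks of $D$ rounds:
>    - Throughout the block, pull the arm $j$ that $\mathrm{Alg}$ currently requests.
>    - Choose a uniformly random round of the block, the *probe*, and let $X$ be its feedback bit. Set $m_j\gets m_j+1$ and $S_j\gets S_j+X$.
>    - If $S_j<qm_j$, declare a *shortfall* and halt at the end of the block.
>    - Otherwise draw the *keep bit* $Y\sim\mathrm{Bern}(Xqm_j/S_j)$. If $Y=1$, return the probe's loss to $\mathrm{Alg}$ at the end of the block. Only then does $\mathrm{Alg}$ make its next request.
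> 3. After halting, and in the leftover rounds, pull arm 1.

**Theorem 4.1.** *Let $\varepsilon\in(0,1)$ and $0<\delta\le1/T$. Take $D=1$, $q=(1-\varepsilon)f^\star$ and $w=\lceil2\ln(2K/\delta)/(\varepsilon^2f^\star)\rceil$, and suppose $Kw<T$. Then $\mathrm{BB}_{\rm Thin}$ is strongly $\delta$-balanced in law. If $R_{\rm Alg}$ holds for adversarial (resp. stochastic) losses, then on admissible instances of the same kind,*

$$R(T)\le R_{\rm Alg}(qT)/q+Kw+2.$$

Take $\varepsilon=1/2$ and Tsallis-INF, or always pull arm 1 if $Kw\ge T$. This matches Theorem 3.4 up to a universal constant whenever $T\ge20K$, $\delta\le1/T$ and $f^\star\le1/2$.

### 4.2 $\mathrm{BB}_{\rm Cancel}$: Transformation for optimal balance in expectation

With probability $1/T$, the next transformation gives up on regret and spends the run estimating the bias caused by shortfalls. The estimate is so small that the opposite bias fits into the distribution of the last pull. The estimator uses polynomials showing that the constant $1/\pi$ in Lemma 3.1 is sharp.

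Set

$$D=\lceil1/\varepsilon\rceil,\qquad q=\varepsilon^2f^\star/8,\qquad w=\lceil40K\ln T/q\rceil .$$

Appendix B.3 defines the rare *unsafe* strings of keep bits, and a vector $Z\in\mathbb R^K$ whose entries sum to zero.

> **Algorithm 2:** $\mathrm{BB}_{\rm Cancel}(\mathrm{Alg},f^\star,\varepsilon)$
>
> 1. With probability $1-1/T$, make an *ordinary run*: execute Algorithm 1, and also halt after any block that leaves some arm's string of keep bits unsafe.
> 2. Otherwise make a *correction run*:
>    - Draw $\mathbf n$ uniformly from $\mathcal N=\{\mathbf n\in\mathbb Z_{\ge0}^K:\sum_jn_j\le(D-1)\Phi\}$.
>    - In the warm-up and the probe rounds, act as in an ordinary run.
>    - Use the other rounds of the blocks to make $n_j$ *calibration pulls* of each arm $j$, whether or not the run has halted.
>    - Pull arm 1 in all remaining rounds before $T$. In round $T$, pull arm $i$ with probability $1/K+Z_i$.

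**Theorem 4.2.** *Fix $K$, $\varepsilon\in(0,1/6)$ and $f^\star\le\varepsilon^2/20$. For all sufficiently large $T$, $\mathrm{BB}_{\rm Cancel}$ is strongly $\delta$-balanced with*

$$\delta=\exp\big(-(1-6\varepsilon)\tfrac{\pi^2}2f^\star T\big).$$

*Let $B=D/q\le10/(\varepsilon^3f^\star)$. If $R_{\rm Alg}$ holds for adversarial (resp. stochastic) losses, then on admissible instances of the same kind,*

$$R(T)\le B\,R_{\rm Alg}(T/B)+Kw+D+2.$$

With Tsallis-INF and large $T$, the regret is $O(\varepsilon^{-3/2}\sqrt{KT/f^\star})$. For an arbitrary floor, we can run the transformation with $\varepsilon=1/12$ and floor $\min\{f^\star,1/2880\}$. This gives imbalance $e^{-\Omega(f^\star T)}$ and regret $O(\sqrt{KT/f^\star})$.

Taking $\varepsilon=\sqrt{20f^\star}$ and applying Corollary 3.3(a) identifies the threshold.

**Corollary 4.3.** *Fix $K$ and $f^\star<1/720$. Let $\delta^\star(T)$ be the infimum of those $\delta$ for which some $\delta$-balanced algorithm has regret below $T/32$ on every admissible instance. For stochastic and adversarial losses alike,*

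$$\frac{\pi^2}2f^\star\big(1-27\sqrt{f^\star}\big)\le\liminf_{T\to\infty}\frac{\ln(1/\delta^\star(T))}T\le\limsup_{T\to\infty}\frac{\ln(1/\delta^\star(T))}T\le\frac{\pi^2}2\ln\frac1{1-f^\star}.$$

*Both ends equal $(\pi^2/2+o(1))f^\star$ as $f^\star\to0$.*

## 5 Discussion

For a platform, almost the whole price of balanced exposure is paid at the coarsest precision. An imbalance of $T/(20K)$ already forces the regret rate associated with the lowest permitted feedback rate. Improving it to $e^{-cf^\star T}$ costs only a constant factor, until $c$ approaches $\pi^2/2$ and learning becomes impossible. This relies on cancellation between runs. If the distribution of recommendations must also be insensitive to feedback rates, then $\mathrm{BB}_{\rm Thin}$ is optimal up to constants.

Three questions remain open.

- At the imbalance of Theorem 4.2, our lower bound on regret grows like $\varepsilon^{-1}$ and our upper bound like $\varepsilon^{-3/2}$.
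- We determine the exponent only to first order in $f^\star$.
- Theorem 4.2 is an existence result for large $T$. Unlike $\mathrm{BB}_{\rm Thin}$, it does not come with an efficient implementation.

## A Supplemental Materials for Section 3

### A.1 An extremal subharmonic function

One function underlies both the lower and the upper bound. Write $z=x+\mathrm iy$, and set

$$\xi(s)=\frac1\pi\Big(s\ln\frac{1+s}{1-s}-2\Big),\qquad\Omega=\{z:|y|<1,\ x>\xi(y)\}.$$

The function $\xi$ is even, has minimum $\xi(0)=-2/\pi$, and tends to $+\infty$ at $\pm1$.

**Lemma A.1.** *There is a continuous subharmonic function $u$ on $\mathbb C$, even in $y$, with the following properties.*

1. *$u=y^2/2$ outside $\Omega$, and $u=-1/2$ on $[0,\infty)$. On $\Omega\setminus[0,\infty)$, $u$ is bounded and harmonic.*
2. *$u$ is nonincreasing in $x$. Hence $u\le y^2/2$ everywhere.*
3. *$u(-2/\pi+t)\le-t^2/2$ for $0\le t\le2/\pi$.*

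*Proof.* **Step 1: A conformal map.** For $\operatorname{Im}\zeta>0$, let $\Lambda=\log\frac{\zeta+1}{\zeta-1}$, with imaginary part in $(-\pi,0)$. Define

$$h(\zeta)=\frac{\zeta\Lambda-2}\pi=\frac2\pi\int_0^1\frac{s^2\,ds}{\zeta^2-s^2}.$$

On the first quadrant, $\operatorname{Im}h<0$. The map extends continuously to the closed quadrant in the Riemann sphere, with $h(1)=\infty$ and $h(\infty)=0$. Its boundary values are as follows.

- For $v>0$, $h(\mathrm iv)=-\frac2\pi+\frac2\pi v\arctan\frac1v$, which increases from $-2/\pi$ to $0$.
- On $(1,\infty)$, $h$ decreases from $+\infty$ to $0$.
- For $0\le s<1$, $h(s)=\xi(s)-\mathrm is$.

So the boundary of the quadrant is mapped bijectively onto the boundary of $\Omega^-=\Omega\cap\{y<0\}$.

The Darboux–Picard theorem states that a holomorphic function on a Jordan domain, continuous on the closure and injective on the boundary, maps the domain conformally onto the interior of the image curve. Applied to $1/(h-\mathrm i)$, it shows that $h$ maps the quadrant conformally onto $\Omega^-$ and is a homeomorphism of the closures. Since $h(-\bar\zeta)=\overline{h(\zeta)}$, the upper half-plane is mapped conformally onto $\Omega\setminus[0,\infty)$.

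**Step 2: Definition of $u$.** Let

$$\Psi(\zeta)=\frac{\mathrm i}\pi\Big(\frac{\zeta^2+1}2\Lambda-\zeta\Big)-\frac12 .$$

Differentiation gives $\Psi'=\mathrm i\zeta h'$. The harmonic function $\operatorname{Re}\Psi$ is bounded, because $\Psi\to-1/2$ at infinity, $(\zeta^2-1)\Lambda\to0$ at $\pm1$, and $\operatorname{Im}\Lambda$ is bounded. Its boundary values are $s^2/2$ for $|s|<1$ and $-1/2$ for $|s|>1$. It is therefore at least $-1/2$ and is invariant under $\zeta\mapsto-\bar\zeta$.

Put $u=\operatorname{Re}\Psi\circ h^{-1}$ on $\Omega\setminus[0,\infty)$, and define $u$ elsewhere by property 1. The boundary values agree, so $u$ is continuous. At $z=h(\zeta)$ we have $u_x-\mathrm iu_y=\mathrm i\zeta$, that is,

$$u_x=-\operatorname{Im}\zeta,\qquad u_y=-\operatorname{Re}\zeta.\tag{1}$$

**Step 3: The remaining properties.** As $z$ approaches the point $\xi(s)-\mathrm is$ of $\partial\Omega$, the gradient (1) tends to $(0,-s)=(0,y)$. So $u$ is $C^1$ across the smooth curve $\partial\Omega$, with Laplacian $0$ on one side and $1$ on the other. It is therefore subharmonic there. On $[0,\infty)$, $u$ attains its global minimum, so the sub-mean inequality holds there too.

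Property 2 follows from (1) and continuity. For property 3, write $-2/\pi+t=h(\mathrm iv)$. Then $t=\frac2\pi v\arctan\frac1v\le v$, so $u_x=-v\le-t$. Integrating from $u(-2/\pi)=0$ gives the claim. ∎

### A.2 Proof of Lemma 3.1

The function $F(z)=Q(1-e^{-z^2/(4n)})$ is entire. For complex $\lambda$,

$$|1-e^{-\lambda}|+|e^{-\lambda}|=e^{-\operatorname{Re}\lambda}\big(|e^\lambda-1|+1\big)\le e^{|\lambda|-\operatorname{Re}\lambda}.$$

The coefficient bound gives $|Q(p)|\le(|p|+|1-p|)^n$ for complex $p$. Taking $\lambda=z^2/(4n)$ yields $|F(z)|\le e^{y^2/2}$. By hypothesis, $|F(x)|\le e^{-L}$ for real $x\ge x^\star:=2s_n(f^\star)$.

Let $A=\sqrt{2L}$ and $u_A(z)=A^2u(z/A)$. On the domain $A\Omega\setminus[0,\infty)$, the function $\ln|F(z+x^\star)|-u_A(z)$ is subharmonic and bounded above. Its upper limit is at most $0$ at every finite boundary point. For subharmonic functions bounded above, the maximum principle allows the single exceptional boundary point $\infty$ [Ransford, 1995, Theorem 3.6.9]. So the function is at most $0$ throughout.

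Now take $z=2s_n(p)-x^\star\le0$ and $t=z+2A/\pi$. If $t>0$, property 3 gives $\ln|Q(p)|\le u_A(z)\le-t^2/2$, which is the claim. If $t\le0$, the claim is just $|Q(p)|\le1$. ∎

### A.3 Proof of Theorem 3.2

In the *null* instance, all losses are $\mathrm{Bern}(1/2)$. Choose $i$ with $\mathsf{APC}_i\le T/K$ at rates $f$. In the *alternative* instance, arm $i$ instead has mean $1/2-\Delta$, where

$$\Delta=\frac18\cdot\frac{\sqrt K}{\sqrt K+g}.$$

Let $Q_0(p)$ and $Q_1(p)$ be the values of $\mathsf{APC}_i/T$ on these instances when $f_i$ is replaced by $p$. By (B1), both have degree-$T$ coefficients in $[0,1]$.

Define $b$ by $s_T(b)=\min\{s_T(f^\star),\,g+\sqrt K\}$. We claim that

$$|Q_e(b)-Q_e(f_i)|\le\frac1{20K}\qquad(e=0,1).\tag{2}$$

If $b=f^\star$, this follows from balance. Otherwise, apply Lemma 3.1 to $Q_e-Q_e(f_i)$ with $L=\ln(T/\delta)$. It bounds the left side by $e^{-2K}\le1/(20K)$.

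In particular, $Q_0(b)\le1.05/K$. At rate $b$, the null instance yields $bT\,Q_0(b)$ observations of arm $i$ in expectation, and $bT\le s_T(b)^2\le(g+\sqrt K)^2$. Each observation contributes $-\frac12\ln(1-4\Delta^2)\le4\Delta^2$ to the KL divergence between the two histories. The divergence is therefore at most $1.05/16$.

Pinsker's inequality gives $Q_1(b)\le0.525+0.182$. By (2), $Q_1(f_i)\le0.732<3/4$. The regret on the alternative instance with rates $f$ is thus at least $\Delta T/4$. ∎

### A.4 Proof of Theorem 3.4

Corollary 3.3(b) gives the square-root term. With $L=\ln(1/\delta)$, it remains to prove the bound $\Omega(\min\{T,KL/f^\star\})$. If $L<30$, this follows from $\min\{T,K/f^\star\}\le\sqrt{KT/f^\star}$. So assume $L\ge30$, and let

$$m=\min\Big\{\lfloor T/2\rfloor,\ \Big\lfloor\frac L{20\ln(1/(1-f^\star))}\Big\rfloor\Big\}\ge1 .$$

Let $E_i$ be the event that arm $i$ is pulled more than $m$ times. It depends on the feedback of arm $i$ only through that arm's first $m$ bits. Apply Lemma 3.1 with $n=m$ to $Q(p)=\Pr_p[E_i]-\Pr_{f_i}[E_i]$. Replacing $f_i$ by $0$ changes $\Pr[E_i]$ by at most

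$$\exp\big(-2L(\sqrt2/\pi-1/\sqrt{20})^2\big)\le e^{-L/10}<0.05 .$$

In the null instance, arm 1 has constant loss $1/2$ and all other arms have constant loss $1$. In alternative $i\ge2$, arm $i$ instead has loss $0$. These two instances are indistinguishable when $f_i=0$. Hence, at rates $f$, their values of $\Pr[E_i]$ differ by at most $0.1$.

Suppose $\Pr[E_i]\le1/2$ on the null instance for some $i\ge2$. Then alternative $i$ has regret at least $0.4\cdot\frac T2\cdot\frac12=T/10$. If there is no such $i$, the null instance has regret at least $(K-1)m/4$. Both cases give the required bound. ∎

## B Supplemental Materials for Section 4

### B.1 The ideal run: Proof of Theorem 4.1

Consider one arm with rate $p$. Let $X_1,X_2,\dots$ be an infinite tape of feedback bits for its warm-up pulls and probes, and write $S_n=X_1+\dots+X_n$. Let $U_n$ be independent uniform variables on $[0,1]$. For $n>w$, define

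$$Y_n=\begin{cases}X_n\,\mathbb 1[U_n\le qn/S_n]&\text{if }S_n\ge qn,\\ \mathbb 1[U_n\le q]&\text{if }S_n<qn\quad\text{(a shortfall).}\end{cases}$$

Until the first shortfall, these are the keep bits of Algorithm 1.

**Lemma B.1.** *For every $p\in[0,1]$ and $m>w$, the bits $Y_{w+1},\dots,Y_m$ are i.i.d. $\mathrm{Bern}(q)$ and independent of $S_m$. If $p>q$, the probability of any shortfall is at most $\exp(-w(p-q)^2/(2p))$.*

*Proof.* Let $\mathcal G_n$ be generated by $S_n$ and $(X_l,U_l)_{l>n}$. By exchangeability, $\Pr[X_n=1\mid\mathcal G_n]=S_n/n$. So $\Pr[Y_n=1\mid\mathcal G_n]=q$ in both cases of the definition. For $n\le m$, the variables $Y_{n+1},\dots,Y_m$ and $S_m$ are $\mathcal G_n$-measurable. Backward induction on $n$ proves the first claim.

The sequence $S_n/n$ is a reverse martingale. For $\theta>0$, Doob's inequality applied to $e^{-\theta wS_n/n}$ bounds the probability of a shortfall by $e^{\theta wq}\,\mathbb Ee^{-\theta S_w}$. Optimizing $\theta$ gives the usual Chernoff bound. ∎

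The *ideal run* uses these tapes but never halts. It is handed the probe's loss whenever $Y=1$, even if $X=0$. Let $J_\phi$ be its arm in block $\phi$, and let $\omega$ collect the losses, the probe positions and the random seed of $\mathrm{Alg}$.

The ideal run is a function of $\omega$ and the $Y$-tapes. By Lemma B.1, its law does not depend on $f$. The real run agrees with it until the real run halts.

**Lemma B.2.** *The ideal run has regret at most $(D/q)R_{\rm Alg}(qT/D)+Kw+D$.*

*Proof.* Let $t_\phi$ be the probe of block $\phi$, and let $Y^{(\phi)}$ be the keep bit read there. The choice of tape depends only on $\omega$ and on earlier keep bits. Hence the $Y^{(\phi)}$ are i.i.d. $\mathrm{Bern}(q)$ and independent of $\omega$. The pair $(t_\phi,Y^{(\phi)})$ is also independent of $J_\phi$ and the losses. So for each arm $j$,

$$\mathbb E\sum_\phi\sum_{t\in\text{block }\phi}(\ell_{J_\phi,t}-\ell_{j,t})=\frac Dq\,\mathbb E\sum_\phi Y^{(\phi)}(\ell_{J_\phi,t_\phi}-\ell_{j,t_\phi}).$$

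Given all probe positions and all $Y^{(\phi)}$, $\mathrm{Alg}$ faces an ordinary instance with $\sum_\phi Y^{(\phi)}$ rounds. By Jensen's inequality, the right side is at most $(D/q)R_{\rm Alg}(q\Phi)$. At most $Kw+D$ rounds lie outside the blocks. ∎

*Proof of Theorem 4.1.* For $p\ge f^\star$, we have $(p-q)^2/(2p)\ge\varepsilon^2f^\star/2$. By Lemma B.1 and a union bound, the run halts with probability at most $\delta/2$. On every admissible instance, the law of the pulls is therefore within $\delta/2$ of the ideal law. This proves balance. Halting adds at most $\delta T\le1$ to the regret in Lemma B.2. ∎

### B.2 Polynomials that vanish at zero and are flat above the floor

From now on, $\varepsilon$ and $f^\star$ are as in Theorem 4.2. Set

$$b=\varepsilon^2f^\star=8q,\qquad\tau=(1-4\varepsilon)\tfrac{\pi^2}2f^\star .$$

**Lemma B.3.** *For all sufficiently large $n$, there is a real polynomial $G_n$ of degree at most $n$ such that:*

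1. *$G_n[k]=0$ for $k<bn$;*
2. *$|G_n[k]|\le n^3$ for all $k$;*
3. *$|1-G_n(p)|\le e^{-\tau n}$ for $p\in[f^\star,1]$.*

We use the one-variable case of Hörmander [1990, Theorem 4.4.2]. It states that if $W$ is subharmonic on $\mathbb C$ and $\int|\gamma|^2e^{-2W}<\infty$, then $\bar\partial v=\gamma$ has a solution with

$$\int|v|^2e^{-2W}(1+|z|^2)^{-2}\le\int|\gamma|^2e^{-2W}.$$

*Proof.* **Step 1: A weight.** Let

$$k_0=\lceil bn\rceil,\quad r=2\sqrt{k_0},\quad L=(1-2\varepsilon)^2\tfrac{\pi^2}2f^\star n,\quad A=\sqrt{2L},\quad x_0=r+1+\tfrac{2A}\pi .$$

Define $\psi(\varrho)=2k_0\ln(\varrho/r)+(r^2-\varrho^2)/4$ for $\varrho\le r$, and $\psi(\varrho)=0$ for $\varrho>r$. Then $\psi\le0$ and $\psi(r)=\psi'(r)=0$. With $u_A(z)=A^2u(z/A)$, put

$$W(z)=u_A(|x|-x_0+\mathrm iy)+\psi(|z|).$$

On the strip $|x|\le r+1$, the first term equals $y^2/2$. In that strip, $W$ is harmonic for $0<|z|<r$, equals $2k_0\ln|z|+O(1)$ near $0$, is $C^1$ across $|z|=r$, and has Laplacian $1$ for $|z|>r$. On $|x|>r$, Lemma A.1 applies. Hence $W$ is subharmonic on $\mathbb C$, and $W\le y^2/2$.

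For $x\ge x_0$ and $|y|\le1$, monotonicity of $u$ in $x$ and its continuity at $0$ give, as $n\to\infty$,

$$W(z)\le A^2\max_{|y'|\le1/A}u(\mathrm iy')=-(1-o(1))L .\tag{3}$$

**Step 2: An entire function.** Take a smooth $\chi:\mathbb C\to[0,1]$ that equals $1$ on $|z|\le r$, vanishes on $|z|\ge r+1$, and has $|\bar\partial\chi|\le1$. On the annulus between these circles, $W\ge0$. Hörmander's theorem gives $v$ with $\bar\partial v=\bar\partial\chi$ and

$$\int|v|^2e^{-2W}(1+|z|^2)^{-2}\le\pi(2r+1).$$

The function $F=\chi-v$ is entire. Near $0$, $v=1-F$ is holomorphic and $e^{-2W}\asymp|z|^{-4k_0}$. Finiteness of the integral therefore forces $F(z)=1+O(z^{2k_0})$.

Average $F$ over the disc of radius $1/(1+|z|)$ about $z$, and apply Cauchy–Schwarz to $v$. Using $W\le y^2/2$ and (3) respectively, we obtain, with $C$ universal,

$$|F(z)|\le C\sqrt r\,(1+|z|)^3e^{y^2/2}\quad(z\in\mathbb C),\tag{4}$$

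$$|F(x)|\le C\sqrt r\,(1+|x|)^3e^{-(1-o(1))L}\quad(x\in\mathbb R,\ |x|\ge x_0+1).\tag{5}$$

These properties survive averaging over $z\mapsto-z$ and over $F(z)\mapsto\overline{F(\bar z)}$. So we may assume that $F$ is even and is real on $\mathbb R$.

**Step 3: A Poisson estimator.** Expand the entire function

$$e^\lambda\big(1-F(2\sqrt\lambda)\big)=\sum_jc_j\lambda^j/j! .$$

Then $c_j=0$ for $j<k_0$. For $z=2\sqrt\lambda$ we have $y^2/2=|\lambda|-\operatorname{Re}\lambda$. Cauchy's estimate on $|\lambda|=j$, together with (4) and $j!\le e\sqrt j(j/e)^j$, gives $|c_j|\le C'\sqrt r\,j^2$.

**Step 4: From Poisson to binomial.** Let $M\sim\mathrm{Poi}((1-\varepsilon)n)$ be independent of i.i.d. $\mathrm{Bern}(p)$ bits $X_1,X_2,\dots$. Define

$$G_n(p)=\mathbb E\big[c_{X_1+\dots+X_M}\,\mathbb 1[M\le n]\big].$$

Claims 1 and 2 follow from (B1), since $\sqrt r=O(n^{1/4})$.

Without the indicator, this expectation equals $1-F(2\sqrt{(1-\varepsilon)np})$. We have $x_0=(2-2\varepsilon+o(1))\sqrt{f^\star n}$ and $\sqrt{1-\varepsilon}>1-\varepsilon$. So for large $n$, (5) applies to every $p\in[f^\star,1]$.

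Also $\Pr[M>n]\le e^{-\varepsilon^2n/2}$. By Cauchy–Schwarz, removing the indicator changes the expectation by at most $n^{O(1)}e^{-\varepsilon^2n/4}$. Therefore

$$|1-G_n(p)|\le n^{O(1)}\big(e^{-(1-o(1))L}+e^{-\varepsilon^2n/4}\big).$$

Both $L/n$ and $\varepsilon^2/4\ge5f^\star$ are constants strictly larger than $\tau$. Claim 3 follows. ∎

### B.3 Analysis of $\mathrm{BB}_{\rm Cancel}$: Proof of Theorem 4.2

We take $T$ large enough that Lemma B.3 holds for all $n\ge w$.

**Step 1: Unsafe strings and regret.** For a binary string $y$, let $m=w+|y|$ and define

$$\rho_y(p)=\Pr_p\big[\text{a shortfall at some }n\le m\ \big|\ (Y_{w+1},\dots,Y_m)=y\big].$$

The conditioning event has a probability $\nu(y)$ that does not depend on $p$. So $\rho_y$ is a polynomial of degree at most $m$ with nonnegative Bernstein coefficients. Call $y$ *safe* if $\rho_y\le T^{-8K}$ on $[2q,1]$, and *unsafe* otherwise. This definition does not involve $f$.

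On $[2q,1]$, the $k$th Bernstein term is maximized at $p_k=\max\{2q,k/m\}$. Hence $\sup_{[2q,1]}\rho_y\le\sum_{k=0}^m\rho_y(p_k)$. Summing over strings of one length with $m<T$, Lemma B.1 gives

$$\sum_y\nu(y)\sup_{[2q,1]}\rho_y\le(m+1)e^{-wq/4}\le T^{1-10K}.$$

By Markov's inequality and a union bound over lengths and arms, an unsafe string appears with probability at most $KT^{2-2K}$. A shortfall has probability at most $KT^{-10K}$.

So for large $T$, an ordinary run halts with probability at most $1/T$. A correction run has probability $1/T$. Together with Lemma B.2, this proves the regret bound.

**Step 2: Definition of the correction.** For $m\ge w$, put

$$\Gamma_{m,n}=\begin{cases}0&n<m,\\ G_m&n=m,\\ G_n-G_{n-1}&n>m.\end{cases}$$

Fix $\phi\in\{0,\dots,\Phi-1\}$. The *record* $\mathbf y=(y^1,\dots,y^K)$ lists, arm by arm, the keep bits read by the ideal run in its first $\phi$ blocks. Call the record *safe* if every prefix of every $y^j$ is safe. Let $m_j=w+|y^j|$, and define

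$$\sigma_{\mathbf y}(f)=\prod_j\big(1-\rho_{y^j}(f_j)\big),\qquad H_{\mathbf y,\mathbf n}(f)=\big(1-\sigma_{\mathbf y}(f)\big)\prod_j\Gamma_{m_j,n_j}(f_j).$$

We expand both polynomials in the Bernstein basis of degree $m_j+n_j<T$ in each variable $f_j$.

Let $I_\phi$ indicate that the run has not halted in its first $\phi$ blocks. Thus $I_\phi=1$ exactly when $\mathbf y$ is safe and no shortfall has occurred. Let $k_j$ count the ones among the first $m_j$ tape bits of arm $j$ and its $n_j$ calibration bits. Define

$$V_\phi=|\mathcal N|\,\frac{H_{\mathbf y,\mathbf n}[\mathbf k]}{\sigma_{\mathbf y}[\mathbf k]},$$

with $V_\phi=0$ if $\mathbf y$ is not safe or the numerator is zero. Finally, let $\beta=(1-1/T)D+1/T$, let $e_1,\dots,e_K$ be the standard basis, and set

$$Z=T\beta\sum_{\phi=0}^{\Phi-1}I_\phi V_\phi\,(e_{J_{\phi+1}}-e_1).$$

Every term with $I_\phi=1$ is known to the correction run before round $T$.

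**Step 3: The last round is well defined.** Suppose $\mathbf y$ is safe and $H_{\mathbf y,\mathbf n}[\mathbf k]\ne0$. Then $n_j\ge m_j$ for every $j$. By Lemma B.3(1) and (B3),

$$k_j\ge b(n_j-1)\ge\tfrac b4(m_j+n_j)=2q(m_j+n_j).$$

By safety, $1-\sigma_{\mathbf y}$ is at most $KT^{-8K}$ at the point $(k_j/(m_j+n_j))_j$.

By Lemma B.1, the counts $\mathbf k$ are independent of the event that the $Y$-tapes begin with $\mathbf y$. So by (B1), $\sigma_{\mathbf y}[\mathbf k]$ is the probability of no shortfall, given that event and $\mathbf k$. In particular, $1-\sigma_{\mathbf y}$ has nonnegative coefficients, and (B2) gives

$$1-\sigma_{\mathbf y}[\mathbf k]\le KT^{-7K}\le\tfrac12 .$$

By (B1) again, $H_{\mathbf y,\mathbf n}[\mathbf k]$ is the conditional expectation of the shortfall indicator times a product of $K$ coefficients of the polynomials $\Gamma_{m_j,n_j}$. Each of those coefficients has magnitude at most $2T^3$. Since $|\mathcal N|\le T^K$,

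$$|V_\phi|\le T^K\cdot(2T^3)^K\cdot2KT^{-7K}=2^{K+1}KT^{-3K}.$$

As $\beta\Phi\le T$, we get $|Z_i|\le2^{K+1}KT^{2-3K}\le1/K$ for large $T$. The entries of $Z$ sum to zero, so $(1/K+Z_i)_i$ is a probability vector.

**Step 4: Cancellation.** Measure pulls relative to the default arm 1. If $I_\phi=1$, block $\phi+1$ moves $D$ pulls to arm $J_{\phi+1}$ in an ordinary run, and one pull in a correction run. The expected numbers of warm-up and calibration pulls do not depend on $f$. Adding the last round of the correction run gives

$$\mathsf{APC}(f)=v_0+\beta\sum_{\phi=0}^{\Phi-1}\mathbb E_f\big[I_\phi(1+V_\phi)(e_{J_{\phi+1}}-e_1)\big],\tag{6}$$

where the vector $v_0$ does not depend on $f$.

Condition on $(\omega,\mathbf y)$. The law of this pair does not depend on $f$, and the pair determines $J_{\phi+1}$. Given $\omega$, a possible record $\mathbf y$ occurs exactly when the $Y$-tapes begin with $\mathbf y$. So the arms remain independent under this conditioning, and given $\mathbf n$ we have $k_j\sim\mathrm{Bin}(m_j+n_j,f_j)$.

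If $\mathbf y$ is not safe, then $I_\phi=0$. If it is safe, then $\mathbb E_f[I_\phi\mid\omega,\mathbf y]=\sigma_{\mathbf y}(f)$, and

$$\mathbb E_f[I_\phi V_\phi\mid\omega,\mathbf y,\mathbf n]=\sum_{\mathbf k}\Pr_f[\mathbf k]\;\sigma_{\mathbf y}[\mathbf k]\,V_\phi=|\mathcal N|\,H_{\mathbf y,\mathbf n}(f).$$

Averaging over $\mathbf n$ gives

$$\mathbb E_f[I_\phi(1+V_\phi)\mid\omega,\mathbf y]=1-\big(1-\sigma_{\mathbf y}(f)\big)E_{\mathbf y}(f),$$

where

$$E_{\mathbf y}(f)=1-\sum_{\mathbf n\in\mathcal N}\prod_j\Gamma_{m_j,n_j}(f_j).$$

By (6), each $\mathsf{APC}_i(f)$ is therefore within $T\max_{\mathbf y}|E_{\mathbf y}(f)|$ of a number that does not depend on $f$.

**Step 5: The remaining error.** For $p\in[f^\star,1]$, Lemma B.3(3) gives $\sum_n\Gamma_{m,n}(p)=1$ and $|\Gamma_{m,n}(p)|\le2e^{-\tau(n-m)}$. So for admissible $f$,

$$E_{\mathbf y}(f)=\sum_{\mathbf n\notin\mathcal N}\prod_j\Gamma_{m_j,n_j}(f_j),$$

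and the series converges absolutely.

We have $\sum_jm_j\le Kw+\Phi$. Every nonzero term of the series therefore has $n_j\ge m_j$ for all $j$, and

$$\sum_j(n_j-m_j)>N_0:=(D-2)\Phi-Kw\ge(1-2\varepsilon-o(1))T .$$

It follows that, uniformly in $\mathbf y$ and in admissible $f$,

$$|E_{\mathbf y}(f)|\le2^K\sum_{t>N_0}(t+1)^Ke^{-\tau t}\le e^{-(1-2\varepsilon-o(1))\tau T}.$$

The imbalance is at most $2T$ times this quantity. Since $(1-2\varepsilon)(1-4\varepsilon)>1-6\varepsilon$, it is at most $\exp(-(1-6\varepsilon)\frac{\pi^2}2f^\star T)$ for all sufficiently large $T$. ∎
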